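# How Much Can Multistart Gain Over One Long Run?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of Markov chain steps can be spent on one long run or on several shorter ones. This article finds the largest possible advantage of the second strategy when mean square error is maximized over starting points. For any chain, and any pattern of restarts and averaging weights fixed in advance, an explicit weighted average of one run of the same total length has at most twice the worst-case mean square error. Against $k$ runs of equal length the factor is $1/\{1-(1-1/k)^k\}<1.582$. No mixing condition is needed. Both constants are best possible for weighted averages, even on finite reversible chains, and no translation-equivariant estimator brings the first below 1.79. Equal runs started independently from a density known only to within a factor $1\pm\delta$ of the stationary density are also treated. Their largest gain over the average of the batches of one run, in worst-case mean absolute error, lies between $2/\delta$ and $2/\delta+20$.

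*Key words and phrases:* Markov chain Monte Carlo, independent replications, burn-in, minimax, martingale, decoupling.

## 1. INTRODUCTION

Let $K$ be a Markov kernel with stationary distribution $P$, and suppose that

$$\mu=\int g(x)\,dP(x)$$

is to be estimated from $N$ simulated transitions. Geyer (1992) argued that they should all go into one run, and Gelman and Rubin (1992) that they should be divided among several. Geyer granted that several runs can be slightly more efficient. He maintained, however, that a substantial gain needs both a slowly mixing chain and an accurate starting distribution. Neither assertion was quantified. How large can the gain be?

For one particular starting point there is no universal bound. Suppose the chain moves at once, with equal probabilities, into one of two deep traps where $g=1$ and $g=-1$. One run has mean square error about 1, and $k$ runs have about $1/k$. This gain comes from a start that happens to weight the traps correctly, and it disappears if the start is inside a trap. To measure what restarting itself contributes, we maximize the error of each method over the possible starts.

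The answer is then a constant. No scheme fixed in advance, whatever its run lengths, branchings and weights, gains more than a factor of 2 in mean square error over a suitably weighted single run. Runs of equal length gain at most $e/(e-1)$. The weights depend only on the scheme, so nothing need be known about the chain. Neither constant can be lowered, even by weights tailored to the chain.

Earlier comparisons rest on a model for the bias and the autocovariances, or on long-run asymptotics (Kelton and Law, 1984; Fishman, 1991; Whitt, 1991; Alexopoulos and Goldsman, 2004). Margossian and Gelman (2023) discuss the renewed interest in short runs on parallel hardware. Nonasymptotic error bounds (Rudolf, 2012; Łatuszyński, Miasojedow and Niemiro, 2013) can be applied to both strategies, but comparing two upper bounds does not compare the actual errors.

The closest general results are in the theory of decoupling (Hitczenko, 1994; de la Peña and Giné, 1999). The batches of a long run are "tangent" to fresh runs launched from the batch boundaries. For equal runs, the usual split into a predictable part and a martingale therefore gives a factor of 2. That argument does not give the sharp constant, and it does not cover unequal runs that exploit a common start. The sharp constants and the inequality for general schemes appear to be new.

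Section 2 proves the basic inequality, Section 3 derives the constants and Section 4 shows that they cannot be improved. Section 5 treats dispersed starts that are close to stationarity.

## 2. THE COMPARISON INEQUALITY

A *restart scheme* is a finite rooted tree with real weights $c_v$, summing to one, on its $N$ nonroot vertices. The root holds the starting point $x$. Each other vertex $v$ holds a state $X_v$ drawn from $K(X_{v^-},\cdot)$ with fresh randomness, where $v^-$ is the parent of $v$. The estimator and its errors are

$$\hat\mu_S=\sum_v c_v\,g(X_v),\qquad R(x)=E_x(\hat\mu_S-\mu)^2,\qquad R^*=\sup_xR(x).$$

Ordinary multistart is a bundle of paths joined at the root, and burn-in sets some weights to zero. Restarts from intermediate states and negative weights are also allowed.

Write $|v|$ for the depth of $v$ and $d$ for the greatest depth. Let $N_t$ be the number of vertices at depth $t$ and $q_t$ their total weight. Thus $N_t\ge1$ for $1\le t\le d$, and $N_t=0$ for $t>d$.

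The competitor is one run $X_0,X_1,\dots,X_L$ with $L\ge d$, starting distribution $\nu$ and natural filtration $\mathcal F_t$. Its starting point is likewise not averaged. We assume throughout that $g(X_t)$, $t\ge1$, is square integrable from every starting point and under $\nu$.

Collapse the tree onto a path and slide it along the run, giving

$$Y_s=\sum_{t=1}^d q_t\,g(X_{s+t}),\qquad s=0,\dots,L-d.$$

For nonnegative $w_0,\dots,w_{L-d}$ summing to one, with $w_s=0$ for other $s$, define

$$\hat\mu_w=\sum_s w_sY_s,\qquad
\kappa=\max_{1\le u\le L}\Big\{\sum_{s<u}w_sN_{u-s}+\sum_{s\ge u}w_s\Big\}. \tag{2.1}$$

The estimator $\hat\mu_w$ is a weighted average of $g(X_1),\dots,g(X_L)$. Taking $u=1$ shows that $\kappa\ge1$.

**THEOREM 2.1.** *For every kernel, restart scheme and starting distribution $\nu$,*

$$E_\nu(\hat\mu_w-\mu)^2\le\kappa\sum_s w_s\,E_\nu R(X_s)\le\kappa R^*. \tag{2.2}$$

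In this and later proofs we subtract $\mu$ from $g$, so that $\mu=0$. Put

$$b(x)=E_xY_0,\qquad D_{s,u}=E(Y_s\mid\mathcal F_u)-E(Y_s\mid\mathcal F_{u-1}),\qquad V_t(x)=E_xD_{0,t}^2 .$$

The first step is a lower bound for the error of the scheme,

$$R(x)\ge b(x)^2+\sum_{t=1}^d\frac{V_t(x)}{N_t}. \tag{2.3}$$

Let $f_v=\sum_z c_zK^{|z|-|v|}g$, where $z$ runs over $v$ and its descendants. Then $f_v$ is $c_vg$ plus the sum of $Kf_z$ over the children $z$ of $v$. By telescoping,

$$\hat\mu_S=b(x)+\sum_v\{f_v(X_v)-Kf_v(X_{v^-})\}.$$

The terms in braces are martingale differences when parents are listed before children, so they are orthogonal. If $|v|=t$, the term for $v$ has the same distribution as $\Delta_v=f_v(X_t)-Kf_v(X_{t-1})$ computed on one run from $x$. Since

$$\sum_{|v|=t}f_v=\sum_{r\ge t}q_rK^{r-t}g,$$

the $N_t$ variables $\Delta_v$ at depth $t$ sum to $D_{0,t}$. Hence $D_{0,t}^2\le N_t\sum_{|v|=t}\Delta_v^2$, which gives (2.3).

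The second step follows the long run through time. Fix $\kappa'>\kappa$ and define

$$Z_u=\sum_{s<u}w_sE(Y_s\mid\mathcal F_u),\qquad m_u=\kappa'-\sum_{s\ge u}w_s .$$

Then $Z_0=0$, $Z_L=\hat\mu_w$, $m_0>0$ and $m_L=\kappa'$. Moreover,

$$m_u=m_{u-1}+w_{u-1},\qquad \sum_{s<u}w_sN_{u-s}\le m_u. \tag{2.4}$$

By the Markov property,

$$Z_u=\{Z_{u-1}+w_{u-1}b(X_{u-1})\}+\sum_{u-d\le s<u}w_sD_{s,u},$$

and the two parts are orthogonal. The Cauchy–Schwarz inequality and (2.4) bound them by

$$\{Z_{u-1}+w_{u-1}b(X_{u-1})\}^2\le m_u\Big\{\frac{Z_{u-1}^2}{m_{u-1}}+w_{u-1}b(X_{u-1})^2\Big\}$$

and

$$\Big(\sum_{u-d\le s<u}w_sD_{s,u}\Big)^2\le m_u\sum_{u-d\le s<u}\frac{w_sD_{s,u}^2}{N_{u-s}}.$$

Take expectations, divide by $m_u$ and sum over $u=1,\dots,L$. Since $E_\nu D_{s,s+t}^2=E_\nu V_t(X_s)$, the result is

$$\frac{E_\nu\hat\mu_w^2}{\kappa'}\le\sum_sw_s\,E_\nu\Big\{b(X_s)^2+\sum_{t=1}^d\frac{V_t(X_s)}{N_t}\Big\}.$$

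Applying (2.3) and letting $\kappa'\downarrow\kappa$ completes the proof.

**Remark 2.1.** On an unbounded space $R^*$ may be large or infinite, but the first inequality in (2.2) involves no supremum. It says that a scheme started at $x$ can gain more than $\kappa$ only if $x$ is a better start for that scheme than the states the long run visits, on average.

**Remark 2.2.** The proof is unchanged if $g$ takes values in a separable Hilbert space. It therefore covers the integrated squared error of a density estimated by averaging conditional densities.

The same constant controls exponential moments.

**THEOREM 2.2.** *Let $g$ be bounded, let $\theta$ be real and put $M(x)=E_x\exp\{\theta(\hat\mu_S-\mu)\}$. Then*

$$\kappa\log E_\nu\exp\{\theta(\hat\mu_w-\mu)/\kappa\}\le\sum_sw_s\log E_\nu M(X_s).$$

To prove this, let $Q$ be the law of the long run tilted by a density proportional to $\exp(\theta\hat\mu_w/\kappa)$. The density is a product of functions of single states, so under $Q$ the run is Markov, with kernels $K_1,\dots,K_L$, say. Let $H_0$ be the relative entropy of its initial law with respect to $\nu$. Let $H_u$ be the $Q$-mean relative entropy of $K_u(X_{u-1},\cdot)$ with respect to $K(X_{u-1},\cdot)$. By the chain rule, the left side of the inequality equals

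$$\theta E_Q\hat\mu_w-\kappa\sum_{u=0}^LH_u. \tag{2.5}$$

Fix $s\le L-d$. Simulate the tree with its root drawn from the $Q$-law of $X_s$, using $K_{s+t}$ for each transition into depth $t$. Then $\hat\mu_S$ has mean $E_QY_s$. Relative to the original scheme started from $\nu K^s$, this law has entropy at most $\sum_{u\le s}H_u+\sum_tN_tH_{s+t}$. The Gibbs variational inequality gives

$$\log E_\nu M(X_s)\ge\theta E_QY_s-\sum_{u\le s}H_u-\sum_{t=1}^dN_tH_{s+t}.$$

Average with weights $w_s$. By (2.1), each $H_u$ is subtracted with coefficient at most $\kappa$, so the average is at least (2.5). This proves the theorem.

In particular, a Chernoff bound $e^{-I}$ for the scheme, computed from $\sup_xM(x)$, gives the bound $e^{-I/\kappa}$ for the long run at the same error tolerance. De la Peña (1994) has an inequality of this form, with constant 2, for tangent sequences. The device of moving tilted transitions from one graph to another is used by Kopparty and Rossman (2011) and Sağlam (2018).

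## 3. CHOOSING THE WEIGHTS

By the *worst-case error* of an estimator we mean its mean square error maximized over starting points.

### 3.1 Arbitrary Schemes

**THEOREM 3.1.** *For a restart scheme with $N$ steps and depth $d$, some weighted average of one run of length $N$ has worst-case error at most*

$$\Big(2-\frac1{N-d+1}\Big)R^*. \tag{3.1}$$

*For any $L\ge d$, some weighted average of one run of length $L$ has worst-case error at most*

$$\frac{R^*}{1-(1-1/N)^{L-d+1}}. \tag{3.2}$$

*The weights depend only on the scheme and $L$. They are nonnegative if those of the scheme are.*

For (3.1), take all $w_s$ equal to $1/(N-d+1)$. Each expression in braces in (2.1) is then at most

$$1+\frac{\sum_{t=1}^d(N_t-1)}{N-d+1}=2-\frac1{N-d+1}.$$

For (3.2), put $J=L-d+1$ and $r=1-1/N$, and take

$$w_s=\frac{r^{J-1-s}}{N(1-r^J)},\qquad 0\le s<J.$$

These weights are nondecreasing. For $u\le J$, the first sum in (2.1) is therefore at most $Nw_{u-1}=r^{J-u}/(1-r^J)$, and the second equals $(1-r^{J-u})/(1-r^J)$. For $u>J$, the first is at most $Nw_{J-1}$ and the second vanishes. Thus $\kappa\le1/(1-r^J)$, and Theorem 2.1 gives both assertions.

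When $L=N$ and $d/N$ is small, the factor in (3.2) is close to $e/(e-1)$. A gain near 2 is thus possible only if the scheme itself contains a fairly long run.

### 3.2 Runs of Equal Length

Suppose the scheme consists of $k\ge2$ runs of length $n$. Cut a run of length $\ell n$ into $\ell$ batches, and let $B_j=Y_{(j-1)n}$ be the estimate from batch $j$.

**THEOREM 3.2.** *For such a scheme, with $r=1-1/k$, the estimator*

$$\frac{1}{k(1-r^\ell)}\sum_{j=1}^\ell r^{\ell-j}B_j \tag{3.3}$$

*has worst-case error at most $R^*/(1-r^\ell)$.*

Here $N_t=k$ for $t\le n$. If step $u$ lies in batch $j$, the first sum in (2.1) is $r^{\ell-j}/(1-r^\ell)$ and the second is $(1-r^{\ell-j})/(1-r^\ell)$. Hence $\kappa=1/(1-r^\ell)$, as required.

At equal cost, $\ell=k$, the factor is less than $e/(e-1)$, and the excess in root mean square error is below 26%. The weights act as a gradual burn-in: for large $k$, the last batch counts about $e$ times as much as the first.

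Dispersing the starts does not change this comparison. Suppose all runs use the same weights, and put $V=\sum_tV_t$, so that $R=b^2+V/k$. Runs from $x_1,\dots,x_k$ have mean square error

$$\Big\{\frac1k\sum_ib(x_i)\Big\}^2+\frac1{k^2}\sum_iV(x_i)\le\frac1k\sum_iR(x_i).$$

So $R^*$ is also the worst case over all choices of the $k$ starts, random or not.

### 3.3 The Unweighted Average

Little is lost by weighting the batches equally.

**THEOREM 3.3.** *For a scheme of $k\ge2$ runs of length $n$, the estimator $(B_1+\dots+B_k)/k$ has worst-case error at most $C_kR^*$, where*

$$C_k=\Big(\frac k{k-1}\Big)^{k-1}-1+\frac1k<e-1.$$

Let $A_j=(B_1+\dots+B_j)/k$, and evaluate $b$ and $V$ at $X_{(j-1)n}$. Convexity and (2.3) give

$$E(A_j^2\mid\mathcal F_{(j-1)n})=\Big(A_{j-1}+\frac bk\Big)^2+\frac V{k^2}\le\frac k{k-1}A_{j-1}^2+\frac{R^*}k .$$

Summing the resulting geometric series gives $EA_k^2\le C_kR^*$. Now put $i=k-1$ and compare the binomial and exponential series, keeping the deficits in the terms of orders two and three. This gives

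$$(1+1/i)^i\le e-\frac1i+\frac1{3i^2}<e-\frac1{i+1},$$

so $C_k<e-1$.

In particular, the ordinary average of one run is within a factor $e-1$ of the ordinary pooled average of $k$ equal runs. Table 1 lists the constants.

TABLE 1
*Ratio of worst-case errors, one run to $k$ equal runs\**

| $k$ | 2 | 4 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| Equal weights, same cost | 1.500 | 1.620 | 1.681 | 1.715 | 1.718 |
| Weights (3.3), same cost | 1.333 | 1.463 | 1.535 | 1.577 | 1.582 |
| Weights (3.3), twice the cost | 1.067 | 1.111 | 1.138 | 1.155 | 1.157 |

\* All entries are upper bounds. The last two rows are sharp by Theorem 4.1.

## 4. EXAMPLES

### 4.1 Reversible Chains That Record Their History

One construction serves for all the lower bounds. Let $\omega_0,\dots,\omega_T$ be a random sequence. Let $G_t$ be a bounded function of $(\omega_0,\dots,\omega_t)$ with $EG_t=0$, taking $G_0=0$. A state at *level* $t$ is a possible history $(\omega_0,\dots,\omega_t)$, and $g$ equals $G_t$ there.

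With probability $1-\eta$ the chain appends the next term, drawn from its conditional distribution, or stays put if $t=T$. With probability $\eta$ it deletes the last term, or redraws $\omega_0$ if $t=0$.

For $0<\eta<1$, detailed balance holds for the distribution that chooses level $t$ with probability proportional to $\{(1-\eta)/\eta\}^t$ and then draws a history from its law. Hence the chain is reversible and $\mu=0$. It is uniformly ergodic, because $T+1$ backward moves erase the start. If the histories are finite in number, it is a finite irreducible aperiodic chain.

It suffices to calculate with $\eta=0$, measuring errors from zero. Indeed, a scheme makes a backward move with probability at most $N\eta$, so its worst-case error changes by $O(\eta)$. One run makes no backward move with probability $(1-\eta)^L$, so every estimator based on it retains at least that fraction of its mean square error. Strict inequalities proved for $\eta=0$, uniformly over estimators, therefore hold for small positive $\eta$.

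### 4.2 Equal Runs

**THEOREM 4.1.** *Let $k\ge2$, $n\ge1$, $\ell\ge1$ and $c<1/\{1-(1-1/k)^\ell\}$. There are a finite irreducible reversible chain, a function $g$ and a scheme of $k$ runs of length $n$ for which every estimator $\sum_{t=1}^{\ell n}a_tg(X_t)$ with $\sum a_t=1$ has worst-case error greater than $cR^*$.*

Take $T=\ell n+1$ and $r=1-1/k$. Let $\xi$ be a fair random sign. Independently, let $\tau=j$ with probability $p_j=r^{j-1}/k$ for $j=1,\dots,\ell$, and let $\tau=\infty$ otherwise. The history is blank until the first step of batch $\tau$, when $\tau$ and $\xi$ are recorded. Let $G_t$ be zero before batch $\tau$, $k\xi$ during it and $\xi$ afterward.

The scheme averages the final values of its $k$ runs. From a level in batch $j\le\ell$, counting level zero as batch zero, each run ends in batch $j+1$. If $\xi$ is already recorded, the error is $\xi$. If it is not and $j<\ell$, each run ends at $\pm k$ with total probability $1/k$ and otherwise at zero. The pooled mean square error is then one. In the remaining cases the error is $0$ or $\pm1$. Thus $R^*=1$.

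Start the long run at level zero, and let $\alpha_j$ be the total weight on batch $j$. When $\tau=j$ the error is $\xi h_j$, where $h_j=k\alpha_j+\sum_{i>j}\alpha_i$. Now

$$\sum_jp_jh_j=\sum_i\alpha_i\Big(kp_i+\sum_{j<i}p_j\Big)=\sum_i\alpha_i=1 .$$

By the Cauchy–Schwarz inequality,

$$\sum_jp_jh_j^2\ge\frac1{\sum_jp_j}=\frac1{1-r^\ell},$$

which proves the theorem.

### 4.3 Unequal Runs

For $k\ge2$ and $0<\varepsilon<1$, let $S(k,\varepsilon)$ be the following scheme. It has $k-1$ runs of length one, each with weight $\varepsilon/(k-1)$, and one run of length $k+1$, with weight $1-\varepsilon$ on its final value. Here $N=2k$ and $d=k+1$, so the factor in (3.1) is $2-1/k$.

**THEOREM 4.2.** *Let $k\ge2$ and $c<2-1/k$. There are a finite irreducible reversible chain, a function $g$ and a scheme $S(k,\varepsilon)$ for which every estimator $\sum_{t=1}^{2k}a_tg(X_t)$ with $\sum a_t=1$ has worst-case error greater than $cR^*$.*

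Take $T=2k+1$ and $H=\varepsilon^{-1/2}$, and let $\omega_0$ be uniform on $\{-1,0,1\}$.

If $\omega_0=\pm1$, the values are deterministic:

$$G_k=\frac{\omega_0H}{\varepsilon},\qquad G_{2k}=-\frac{\omega_0H}{1-\varepsilon},\qquad G_t=0\text{ otherwise}.$$

If $\omega_0=0$, let $\tau$ take each value $1,\dots,k$ with probability $1/(2k-1)$ and otherwise be infinite. It is recorded at time $\tau$, together with an independent fair sign $\xi$. Put

$$G_t=\frac{(k-1)\xi\,1\{\tau=t\}}{\varepsilon}\quad(t\le k),\qquad G_t=\frac{\xi\,1\{\tau<\infty\}}{1-\varepsilon}\quad(t>k).$$

First consider the scheme. When $\omega_0=\pm1$, the two large values cancel from level $k-1$. The only nonzero error occurs from level $2k-1$ and has size $\varepsilon H/(1-\varepsilon)$.

When $\omega_0=0$ and nothing is recorded at level $s<k$, the runs contribute independent centered terms with values in $\{-1,0,1\}$. Their variances sum to

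$$\frac{k-1}{2k-1-s}+\frac{k-s}{2k-1-s}=1.$$

From every other state with $\omega_0=0$ the error has size at most $1/(1-\varepsilon)$. Hence $R^*\to1$ as $\varepsilon\to0$.

Now take weights $a_t$ whose worst-case error is at most 2, since the others already satisfy the desired bound for small $\varepsilon$. Put $\alpha_i=a_i/\varepsilon$ and $\beta_i=a_{k+i}/(1-\varepsilon)$ for $1\le i\le k$. From level $k-i$ with $\omega_0=1$ the error is $H(\alpha_i-\beta_i)$, so $|\alpha_i-\beta_i|\le\sqrt{2\varepsilon}$. Since $\varepsilon\sum\alpha_i+(1-\varepsilon)\sum\beta_i=1$, both sums equal $1+O(\sqrt\varepsilon)$, uniformly over these weights.

From level zero with $\omega_0=0$, the error when $\tau=j$ is $\xi h_j$, where $h_j=(k-1)\alpha_j+\sum_i\beta_i$. Thus $\sum_jh_j=2k-1+O(\sqrt\varepsilon)$, and the mean square error is

$$\frac{\sum_jh_j^2}{2k-1}\ge\frac{(\sum_jh_j)^2}{k(2k-1)}=2-\frac1k+O(\sqrt\varepsilon).$$

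Taking $\varepsilon$ small completes the proof.

### 4.4 Nonlinear Estimators

In these examples an observer could recognize the large values and correct for them. Most of the gap survives such corrections. Call a measurable function of $g(X_1),\dots,g(X_L)$ *equivariant* if adding a constant to every argument adds that constant to the result. Medians and trimmed means qualify. Some such restriction is needed to exclude the estimator that simply reports $\mu$.

**THEOREM 4.3.** *Let $c<1+\sqrt{2/\pi}=1.797\ldots$. There are a uniformly ergodic reversible chain, a bounded $g$ and a scheme $S(k,\varepsilon)$ for which every equivariant estimator from one run of length $2k$ has worst-case error greater than $cR^*$.*

Keep $T=2k+1$ and $H=\varepsilon^{-1/2}$. Let $\omega_0=(\theta_1,\dots,\theta_k)$ be uniform on $[-H,H]^k$. At times $1,\dots,k$ record independent standard normal variables $z_t$, conditioned on $|z_t|\le\sqrt H$. With $\zeta=k^{-1/2}\sum z_t$, put $G_T=0$ and

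$$G_t=\frac{\theta_t+\sqrt k\,z_t}{\varepsilon},\qquad G_{k+t}=\frac{\operatorname{sign}\zeta-\theta_t}{1-\varepsilon},\qquad 1\le t\le k .$$

From level $s<k$, the term $\theta_{s+1}$ cancels in the scheme. What remains is a sign plus an independent centered variable of variance at most $k/(k-1)$. From higher levels the error is $O(\sqrt\varepsilon)$. So $R^*\le2+1/(k-1)$ for small $\varepsilon$.

Start the long run at level zero with $\omega_0$ random. Its mean square error is then a lower bound for the worst case. Define

$$W=\frac1k\sum_{t=1}^k\{\varepsilon G_t+(1-\varepsilon)G_{k+t}\}=\zeta+\operatorname{sign}\zeta,\qquad U_t=\varepsilon(G_t-W)\quad(1\le t\le k).$$

We have $(1-\varepsilon)(G_{k+t}-W)=\sqrt k(z_t-\bar z)-U_t$. Every equivariant estimator therefore has the form $W+\phi(U,z-\bar z)$.

For fixed $k$, given $z$, the vector $U$ is $\omega_0$ shifted by $O(\sqrt H)$. Hence, as $\varepsilon\to0$, the law of $(z,U)$ is within $o(1)$ in total variation of the law under which $z$ is standard normal and $U$ is independent of $z$ and uniform on the cube. Under this second law, $W$ is symmetric and independent of $(U,z-\bar z)$.

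Let $\phi_A$ be $\phi$ clipped to $[-A,A]$. Then

$$(W+\phi)^2\ge(W+\phi_A)^2\,1\{|W|\le A\}.$$

The right side is bounded by $4A^2$. Under the second law its mean is at least $E(W^2;|W|\le A)$. Letting $\varepsilon\to0$ and then $A\to\infty$ gives the lower bound $EW^2=2+2\sqrt{2/\pi}$, uniformly in $\phi$. Taking $k$ large proves the theorem.

## 5. STARTS CLOSE TO STATIONARITY

Gelman and Rubin draw their starts independently from an approximation to $P$, so maximizing over all starts ignores information they may have. For $0<\delta\le1$, let $\mathcal N_\delta$ be the class of distributions with $|d\nu/dP-1|\le\delta$. Assume $g$ is square integrable under $P$.

Run $k$ independent chains of length $n$ from $\nu$, compute the same weighted average from each and pool the results equally. Let $\rho$ be the mean absolute error, maximized over $\nu\in\mathcal N_\delta$. Let $\bar B=(B_1+\dots+B_k)/k$ be the corresponding average of the batches of one run.

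**THEOREM 5.1.** *For every chain and every $\nu\in\mathcal N_\delta$,*

$$E_\nu|\bar B-\mu|\le(2/\delta+20)\rho .$$

*No factor smaller than $2/\delta$ is valid for all $k$, even on two-state chains.*

We may assume $\rho>0$, since the argument works with any positive upper bound in its place. Write $\|b\|_1=\int|b|\,dP$, and note that $\int b\,dP=0$. The density $1+\delta\{1(b>0)-P(b>0)\}$ defines a member of $\mathcal N_\delta$ and produces bias $\delta\|b\|_1/2$. Hence

$$\|b\|_1\le2\rho/\delta. \tag{5.1}$$

Next we need a truncated moment bound of the kind studied by Klass (1980). Let $Y$ be the estimate from one stationary run, and let $S'$ be the sum of $k-1$ further independent copies. Put $S=S'+Y$, so that $E|S'|\le E|S|\le k\rho$. Let $f(s)$ be $s/(4k\rho)$ clipped to $[-1,1]$. Exchangeability and $EY=0$ give

$$k\rho\ge E\{Sf(S)\}=kE[Y\{f(S'+Y)-f(S')\}].$$

The last integrand is nonnegative. On the event $|S'|\le2k\rho$, which is independent of $Y$ and has probability at least one half, it is at least $|Y|\min(|Y|,2k\rho)/(4k\rho)$. Write $Y=Y'+Y''$, where $Y'$ is $Y$ clipped to $[-2k\rho,2k\rho]$. We obtain

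$$EY'^2+2k\rho\,E|Y''|\le8k\rho^2.$$

With $\alpha=(EY'^2/k)^{1/2}/\rho$, it follows that

$$(EY'^2/k)^{1/2}+2E|Y''|\le(8+\alpha-\alpha^2)\rho\le9\rho. \tag{5.2}$$

In a stationary long run each $B_j$ has the law of $Y$. Split it in the same way, and center both pieces conditionally on $\mathcal F_{(j-1)n}$. The two conditional means add to $b(X_{(j-1)n})$. The centered clipped pieces are orthogonal, and each centered remainder has mean absolute value at most $2E|Y''|$. So (5.2) gives $E_P|\bar B|\le\|b\|_1+9\rho$. Because $\nu\le(1+\delta)P$,

$$E_\nu|\bar B|\le(1+\delta)(\|b\|_1+9\rho), \tag{5.3}$$

and (5.1) yields the upper bound.

For the lower bound, let $g$ indicate one of two states, with stationary probability $p$. Let the chain redraw its state from $P$ with probability $\eta$ and otherwise stay put. In the limit $\eta\to0$, one stationary run has mean absolute error $2p(1-p)$, while $\rho\le\delta p+k^{-1/2}$. Letting $k\to\infty$ and then $p\to0$ completes the proof.

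This confirms both of Geyer's conditions for equal runs. A large gain requires $\delta$ to be small. By (5.3), it also requires $\|b\|_1$ to be large compared with $\rho$, so that a typical short run still depends on its start by much more than the accuracy attained.

## 6. GENERAL DISCUSSION

The proofs show where the advantage of restarting comes from. In one run, a random fluctuation early on can move the chain to a place where its later bias has the same sign. Independent runs cannot reinforce one another in this way. Theorem 2.1 bounds the reinforcement, and the examples show that reversible chains come arbitrarily close to the bound.

A bounded ratio of errors is not a bounded ratio of computing times. By Theorem 4.1, no fixed multiple of the budget lets a weighted average of one run match equal runs on every chain. By Theorem 3.2, however, the relative excess falls exponentially with that multiple.

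The results concern estimation error at a given total number of transitions. They do not address elapsed time on parallel machines, the diagnostic use of multiple runs, or schemes such as splitting that choose restarts after seeing the output. Two constants remain undetermined. For equivariant estimators against arbitrary schemes, the best factor lies between $1+\sqrt{2/\pi}$ and 2. For the unweighted average against equal runs, it lies between $e/(e-1)$ and $e-1$.

## REFERENCES

ALEXOPOULOS, C. and GOLDSMAN, D. (2004). To batch or not to batch? *ACM Trans. Model. Comput. Simul.* **14** 76–114.

DE LA PEÑA, V. H. (1994). A bound on the moment generating function of a sum of dependent variables with an application to simple random sampling without replacement. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 197–211.

DE LA PEÑA, V. H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

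FISHMAN, G. S. (1991). Choosing warm-up interval and sample size when generating Monte Carlo data from a Markov chain. Technical Report UNC/OR/TR 91-11, Univ. North Carolina.

GELMAN, A. and RUBIN, D. B. (1992). Inference from iterative simulation using multiple sequences. *Statist. Sci.* **7** 457–472.

GEYER, C. J. (1992). Practical Markov chain Monte Carlo. *Statist. Sci.* **7** 473–483.

HITCZENKO, P. (1994). On a domination of sums of random variables by sums of conditionally independent ones. *Ann. Probab.* **22** 453–468.

KELTON, W. D. and LAW, A. M. (1984). An analytical evaluation of alternative strategies in steady-state simulation. *Oper. Res.* **32** 169–184.

KLASS, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* **8** 350–367.

KOPPARTY, S. and ROSSMAN, B. (2011). The homomorphism domination exponent. *European J. Combin.* **32** 1097–1114.

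ŁATUSZYŃSKI, K., MIASOJEDOW, B. and NIEMIRO, W. (2013). Nonasymptotic bounds on the estimation error of MCMC algorithms. *Bernoulli* **19** 2033–2066.

MARGOSSIAN, C. C. and GELMAN, A. (2023). For how many iterations should we run Markov chain Monte Carlo? arXiv:2311.02726.

RUDOLF, D. (2012). Explicit error bounds for Markov chain Monte Carlo. *Dissertationes Math.* **485** 1–93.

SAĞLAM, M. (2018). Near log-convexity of measured heat in (discrete) time and consequences. arXiv:1808.06717.

WHITT, W. (1991). The efficiency of one long run versus independent replications in steady-state simulation. *Management Sci.* **37** 645–666.
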